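# Loose envelopes in data augmentation for rejection sampling models

Claude

*Autonomous unpublished manuscript*

## Abstract

The data augmentation sampler of Rao, Lin and Dunson imputes the proposals that a rejection sampler discarded on its way to the observations. We ask whether a more efficient rejection sampler gives a better Markov chain. When the proposal density does not depend on the parameter, the opposite is true. Enlarging the envelope can only improve the chain, and an arbitrarily small enlargement can turn a subgeometric chain into a geometrically ergodic one.

Once the envelope has any slack, the spectral gap agrees with that of a one-dimensional chain, up to a factor that is uniform over models and priors. We find the exact exponential rate of this factor in the sample size. We deduce necessary and sufficient conditions for geometric and for uniform ergodicity, involving only the tail of the number of rejections. For the Gaussian process density sampler, the chain is geometrically ergodic under any fixed Gaussian process prior of bounded variance. With an unknown amplitude, there is a sharp transition at Gaussian tails of the hyperprior.

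## 1 Introduction

A rejection sampler is usually judged by how few proposals it wastes, so its envelope is made as tight as possible. Rao et al. (2016) put the wasted proposals to use. When observations are modelled as the output of a rejection sampler, imputing the rejections removes the intractable normalizing constant from the likelihood. One can then alternate between imputing them and updating the parameter.

A model has many envelopes. They all give the same posterior, but each gives a different Markov chain, and it is natural to ask which chain is best. Rao et al. (2016) prove uniform ergodicity under two-sided bounds on the target and proposal densities. They read their bound as saying that more rejections tie successive parameter values more closely together, which would favour a tight envelope.

We show that the preference is reversed when the proposal density is free of the parameter. The rejected proposals then carry two kinds of information: their number reveals the acceptance probability, and their locations reveal the shape of the target. Additional rejections hide the shape. Our main theorem shows that with any slack, the locations affect the spectral gap only by a bounded factor, however large the parameter space. Geometric ergodicity thus becomes a one-dimensional question, which we answer completely.

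As in the convergence theorem of Rao et al. (2016), our positive results assume that the parameter is drawn exactly from its conditional distribution. Our necessary condition for geometric ergodicity covers any reversible update. Proofs of the theorems are in the appendix.

## 2 Rejection sampling in continuous time

Let $p(x\mid\theta)=f(x,\theta)/Z(\theta)$, with $x$ and $\theta$ in standard Borel spaces. Except in Section 5, we assume
$$f(x,\theta)\le M(\theta)\,q(x)$$
for a probability density $q$ that does not depend on $\theta$. The bound $M$ may depend on $\theta$. Write
$$a_\theta(y)=\frac{f(y,\theta)}{M(\theta)q(y)},\qquad \alpha(\theta)=\int a_\theta\, q=\frac{Z(\theta)}{M(\theta)},\qquad s=\sup_{\theta,y}a_\theta(y).$$
We say the envelope has *slack* if $s<1$. Multiplying $M$ by a constant $c>1$ gives $s\le 1/c$.

Let $\mathcal Y=(y_1,\dots,y_N)$ be the proposals rejected before the $n$th acceptance. Their law is
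$$p(\mathrm d\mathcal Y\mid\theta)=\binom{N+n-1}{N}\alpha(\theta)^nW_\theta(\mathcal Y)\,q^{\otimes N}(\mathrm d\mathcal Y),\qquad W_\theta(\mathcal Y)=\prod_{j=1}^N\{1-a_\theta(y_j)\}.\tag{1}$$
Their order and their division among the $n$ acceptances carry no information about $\theta$, so we may keep or ignore these.

Let proposals arrive at the times of a unit-rate Poisson process, and let $T$ be the time of the $n$th acceptance. Given $\mathcal Y$, this time is $\mathrm{Gamma}(N+n,1)$ whatever the value of $\theta$. Multiplying (1) by that density gives the following representation, used for Gaussian process densities by Donner and Opper (2018).

**Proposition 1.** *Let $Q_t$ be the law of a Poisson process with intensity $tq$. Then*
$$p(\mathrm dt,\mathrm d\mathcal Y\mid\theta)=\frac{\alpha(\theta)^nt^{n-1}}{\Gamma(n)}\,W_\theta(\mathcal Y)\,Q_t(\mathrm d\mathcal Y)\,\mathrm dt.\tag{2}$$
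*In particular, $T$ is gamma with shape $n$ and rate $\alpha(\theta)$. Given $T=t$, the set $\mathcal Y$ is Poisson with intensity $tq(1-a_\theta)$.*

## 3 Bayesian inference with a loose envelope

### 3.1 Improving the chain by rejecting more

Fix observations $X=\{x_1,\dots,x_n\}$ and a prior $p(\mathrm d\theta)$ with proper posterior $\pi$. We study the following chain of Rao et al. (2016).

> **Algorithm 1.** One iteration of the data augmentation chain
>
> **Input:** The observations $X$ and the current value $\theta$.
> **Output:** A new value $\tilde\theta$.
>
> 1. Run the rejection sampler at $\theta$ until $n$ acceptances, and keep the rejections $\mathcal Y$.
> 2. Draw $\tilde\theta$ from the law proportional to $p(\mathrm d\theta)W_\theta(\mathcal Y)\prod_i a_\theta(x_i)$, or equivalently to $\pi(\mathrm d\theta)\alpha(\theta)^nW_\theta(\mathcal Y)$.

A data augmentation chain with auxiliary variable $U$ is reversible and positive. Its Dirichlet form and spectral gap are
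$$\mathcal E(g)=\min_h E\{g(\theta)-h(U)\}^2,\qquad \gamma=\inf_g\frac{\mathcal E(g)}{\operatorname{var}g(\theta)}=1-\sup_h\frac{\operatorname{var}E\{h(U)\mid\theta\}}{\operatorname{var}h(U)},\tag{3}$$
where $\theta\sim\pi$ (Liu et al., 1994). A larger Dirichlet form gives a larger gap and a smaller asymptotic variance for every ergodic average (Tierney, 1998).

We write $\mathcal E,\gamma$ for $U=\mathcal Y$, and $\mathcal E_\infty,\gamma_\infty$ for $U=T$. The second chain is only a benchmark, since running it requires $Z$. It is unchanged when $M$ is multiplied by a constant. By (3), its gap is that of the one-dimensional chain formed by successive values of $T$, and depends only on $n$ and the posterior law of $\alpha$.

**Theorem 2.**

*(a) Replace the envelope $Mq$ by $cMq'$, where $c$ is a constant and $q'$ is a density with $cq'\ge q$. The new Dirichlet form satisfies $\mathcal E\le\mathcal E'\le\mathcal E_\infty$.*

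*(b) Let $s<1$ and $r=-\log(1-s)$. Let $\kappa_n(s)$ be the largest constant such that $\mathcal E\ge\kappa_n(s)\,\mathcal E_\infty$ for all models with $a_\theta\le s$, all priors and all datasets of size $n$. Then*
$$\max\Big\{(1-s)^n,\ \tfrac12e^{-2\sqrt{nr}}\,(s/r)^n\Big\}\le\kappa_n(s)\le (s/r)^n.$$
*In particular, $\kappa_n(s)^{1/n}\to s/r$, the logarithmic mean of $1$ and $1-s$.*

With the bound $cM$, the gap therefore increases with $c$ and lies between $(1-1/c)^n\gamma_\infty$ and $\gamma_\infty$. No smoothness, unimodality or finite dimension is needed.

The gain can far exceed the extra cost. Let $q$ be uniform on three points, and take two parameter values with $a_0=(1,1,0)$ and $a_1=(1,0,1)$. Suppose all observations equal the first point. Any rejection reveals $\theta$, so $\gamma=(2/3)^n$. Since $\alpha$ is constant, $\gamma_\infty=1$, and using $n+1$ times as many proposals raises the gap above $1/e$.

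### 3.2 Related work

The closest result is Theorem 2 of Rao et al. (2016, arXiv version). It gives uniform ergodicity when $f$ and $q$ are bounded away from zero and infinity on a space of finite measure. These assumptions keep $\alpha$ bounded below, which excludes the Gaussian process model of Adams et al. (2009). We know of no earlier necessary condition for this chain. For the exchange algorithm, a different sampler for such posteriors, Wang (2022) gives separate necessary and sufficient conditions.

The gamma variable $T$ is a familiar device for normalizing constants; see Walker (2011). The constant $c$ is a working parameter in the sense of Meng and van Dyk (1999), and Theorem 2(a) applies the principle that a less informative augmentation mixes better (Liu et al., 1994). Rao and Teh (2013) observed that raising the dominating rate reduces dependence in their sampler for Markov jump processes.

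The reverse inequality in Theorem 2(b) is our main step. Its proof uses a change of measure like that in the constrained risk inequality of Brown and Low (1996). The price of this change is unbounded in $T$, but we absorb it by rescaling time.

An exact reduction to one dimension is known for the slice sampler (Roberts and Rosenthal, 1999; Natarovskii et al., 2021), whose auxiliary variable is already a scalar. Tail conditions for other two-component Gibbs samplers appear in Papaspiliopoulos and Roberts (2008) and Tan et al. (2013).

## 4 Convergence properties

Let $K$ be the kernel of Algorithm 1. It is geometrically ergodic if $\|K^m(\theta,\cdot)-\pi\|_{\rm TV}\le C(\theta)\rho^m$ for some $\rho<1$ and $\pi$-almost every $\theta$. It is uniformly ergodic if $C$ can be taken constant. Iterations with no rejections make the chain $\pi$-irreducible and aperiodic. For such reversible chains, geometric ergodicity is equivalent to a spectral gap (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001).

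Let $R$ be the number of rejections imputed for one observation at stationarity, and put
$$L(k)=\operatorname{pr}(R\ge k)=\int(1-\alpha)^k\,\mathrm d\pi .$$

**Theorem 3.** *Suppose the envelope has slack.*

*(a) The chain is geometrically ergodic if and only if*
$$\limsup_{k\to\infty}\ \operatorname{pr}(R\ge 2k\mid R\ge k)<1.\tag{4}$$

*(b) It is uniformly ergodic if and only if $L(k)$ decays exponentially, that is, $\operatorname{ess\,inf}_\pi\alpha>0$.*

*Provided $R$ is not identically zero, (4) remains necessary for geometric ergodicity without slack, and when step 2 is replaced by any update reversible for the same conditional law.*

Condition (4) says that after $k$ consecutive rejections, the next $k$ proposals still have a fair chance of producing an acceptance. It holds when $L$ is regularly varying with negative index, even if $E(R)=\infty$. It fails when $R$ has no finite moment of positive order.

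A tight envelope needs a stronger condition, which we can also identify exactly.

**Theorem 4.**

*(a) Let $F$ be a distribution function on $(0,1]$. The chain is geometrically ergodic for every model in which $\alpha$ has posterior distribution $F$, with or without slack, if and only if*
$$F(\varepsilon/C)\le F(\varepsilon)/2\quad\text{for some $C>1$ and all small $\varepsilon$}.\tag{5}$$

*(b) There is a model whose chain is not geometrically ergodic with the smallest valid bound $M$, but is geometrically ergodic with $cM$ for every $c>1$.*

## 5 Truncated data

The assumption that $q$ is free of $\theta$ cannot be dropped. For data truncated to a set $\mathbb S$, the natural sampler proposes from the untruncated density $q(\cdot\mid\theta)$ and accepts with probability $1_{\mathbb S}/M$.

Take the rejections produced with $M>1$, delete those in $\mathbb S$, and retain each of the others with probability $1/M$. The result has the law of the rejections produced with $M=1$. This operation does not use $\theta$, so by (3) the choice $M=1$ is now the best. Here the intuition of Rao et al. (2016) is correct.

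Condition (4) also ceases to be sufficient. Let $\mathbb S=\{0\}$ and $q(\cdot\mid k)=\alpha_k\delta_0+(1-\alpha_k)\delta_k$ for $k\ge1$, with $\alpha_k\to0$. A rejected proposal at $k$ reveals the parameter, so $\mathcal E(1_{\{k\}})\le\alpha_k^n\,\pi(\{k\})$. Thus $\gamma=0$ under every prior of full support.

## 6 The Gaussian process density sampler

In the model of Adams et al. (2009), the parameter is a function $u$, and
$$p(x\mid u)=\frac{q(x)\,\sigma\{u(x)\}}{Z},\qquad Z=\int\sigma(u)\,q,$$
where $\sigma$ is the logistic function. We hold the base density $q$ fixed. Any constant $M\ge1$ is a valid bound, and the usual choice is $M=1$. Step 2 is then a draw from a Gaussian process classification posterior.

### 6.1 Fixed covariance

**Theorem 5.** *Let the prior be $u=\mu+\sum_j\xi_j\phi_j$, with independent standard normal $\xi_j$ and $\tau^2=\sup_x\sum_j\phi_j(x)^2<\infty$. The chain is geometrically ergodic for every dataset and every $M\ge1$.*

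This covers every Gaussian process on $\mathbb R^d$ with bounded continuous covariance.

### 6.2 Unknown amplitude

Now let $u=Aw$ on $[0,1]^d$, with $q$ bounded below and the amplitude $A>0$ independent of $w$. The parameter is $(A,w)$. We assume that $w$ is a centred Gaussian process with $\beta$-Hölder paths for some $\beta>0$. We also assume that the constant function $1$ is a uniform limit of elements of its reproducing kernel Hilbert space. Squared-exponential and Matérn kernels satisfy both assumptions.

**Theorem 6.** *Fix any dataset and any $M\ge1$.*

*(a) If $A$ has prior density proportional to $\exp(-A^\nu)$, with $\nu>0$, the chain is geometrically ergodic if and only if $\nu\ge2$.*

*(b) Suppose the posterior is proper and the prior satisfies $E\exp(cA^2)=\infty$ for all $c>0$. Then the chain is not geometrically ergodic, and no reversible replacement of step 2 makes it so.*

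A scale in the hyperprior can be absorbed into $w$. Thus a half-normal amplitude gives geometric ergodicity, while an exponential, gamma or log-normal amplitude does not, however many observations there are.

## 7 Discussion

When the proposal is free of the parameter, slack is an inexpensive safeguard. One per cent more proposals cannot worsen the Dirichlet form. It also gives geometric ergodicity whenever any constant multiple of $M$ does.

We have determined $\kappa_n(s)$ only up to a subexponential factor, and do not know whether it equals $(s/r)^n$. Our comparisons are per iteration, so the best $c$ per unit of computation depends on the cost of step 2. Sufficient conditions for Hamiltonian or elliptical slice updates remain open.

## Appendix: Proofs

**Proof of Theorem 2.**

(a) If $U'$ can be simulated from $U$ without knowing $\theta$, then by (3) its Dirichlet form is at least that of $U$. We can simulate $T$ from $\mathcal Y$ in this way, so $\mathcal E\le\mathcal E_\infty$, and likewise $\mathcal E'\le\mathcal E_\infty$.

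Having drawn $T$, add to $\mathcal Y$ an independent Poisson process of intensity $T(cq'-q)$. Given $T$ and $\theta$, the union is Poisson with intensity
$$T(cq'-qa_\theta)=cT\,q'(1-a'_\theta),\qquad a'_\theta=qa_\theta/(cq').$$
Also $cT\sim\mathrm{Gamma}(n,\alpha/c)$. By Proposition 1, the union has the law of the rejections under the larger envelope. Hence $\mathcal E\le\mathcal E'$.

(b) Both forms are continuous on $L^2(\pi)$, so take $g$ bounded, with bounded minimizer $h$ in (3). By (2),
$$\mathcal E(g)=\int\pi(\mathrm d\theta)\int_0^\infty\frac{\alpha^nt^{n-1}}{\Gamma(n)}\,Q_t\big[W_\theta\{g(\theta)-h\}^2\big]\,\mathrm dt.\tag{6}$$
For $\lambda>0$, put $b_\lambda=(e^{\lambda r}-1)/(\lambda s)$. Convexity gives $(1-a)^{-\lambda}-1\le\lambda b_\lambda a$ on $[0,s]$. Therefore
$$Q_t[W_\theta^{-\lambda}]=\exp\Big[t\int\{(1-a_\theta)^{-\lambda}-1\}q\Big]\le e^{\lambda b_\lambda t\alpha}.$$

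We claim that
$$Q_t\big[W_\theta\{g(\theta)-h\}^2\big]\ge c_\lambda\,e^{-b_\lambda t\alpha}\{g(\theta)-\bar h(t)\}^2,\tag{7}$$
for a function $\bar h$ that does not depend on $\theta$, in each of two cases.

First take $\lambda=1$ and $\bar h(t)=Q_t[h]$. Then (7) holds with $c_1=1$ by the Cauchy–Schwarz inequality.

Next take any $\lambda$, and let $\bar h(t)$ be the smallest median of $h$ under $Q_t$. The event $B=\{|g(\theta)-h|\ge|g(\theta)-\bar h(t)|\}$ has $Q_t(B)\ge1/2$. Hölder's inequality gives
$$Q_t(B)^{1+1/\lambda}\le Q_t[W_\theta1_B]\;Q_t[W_\theta^{-\lambda}]^{1/\lambda},$$
so (7) holds with $c_\lambda=2^{-1-1/\lambda}$.

Insert (7) in (6) and change variable to $b_\lambda t$. This restores the gamma density of $T$, so
$$\mathcal E(g)\ge c_\lambda b_\lambda^{-n}\,E\{g(\theta)-\bar h(T/b_\lambda)\}^2\ge c_\lambda b_\lambda^{-n}\,\mathcal E_\infty(g).$$
The first case gives $(1-s)^n$, since $b_1=1/(1-s)$. The second gives the other lower bound, using $b_\lambda\le(r/s)e^{\lambda r}$ and $\lambda=(nr)^{-1/2}$.

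For the upper bound, take two parameter values with $a_0\equiv s$ and $a_1\equiv\varepsilon$. The posterior equals the prior, which we choose so that $\pi_1\varepsilon^n=\delta\pi_0s^n$. For $g=1_{\{1\}}$,
$$\frac{\mathcal E(g)}{\pi_1\varepsilon^n}=\sum_{N\ge0}\frac{\binom{N+n-1}{N}}{(1-\varepsilon)^{-N}+\delta e^{rN}},\qquad \frac{\mathcal E_\infty(g)}{\pi_1\varepsilon^n}=\int_0^\infty\frac{t^{n-1}/\Gamma(n)}{e^{\varepsilon t}+\delta e^{st}}\,\mathrm dt.$$
Let $\varepsilon\to0$. As $\delta\to0$, the resulting expressions are asymptotic to $\{\log(1/\delta)/r\}^n/n!$ and $\{\log(1/\delta)/s\}^n/n!$. Their ratio tends to $(s/r)^n$. ∎

**Proof of Theorem 3.**

*Necessity of (4).* Take $h=1\{R\ge k\}$ in (3). Since $E(h\mid\theta)=(1-\alpha)^k$,
$$1-\gamma\ge\frac{L(2k)-L(k)^2}{L(k)-L(k)^2}.$$
As $L(k)\to0$, we obtain $1-\gamma\ge\limsup L(2k)/L(k)$. This did not use slack.

With any reversible update in step 2, the chain is reversible. Its Dirichlet form is at most $2\mathcal E$, because at stationarity $\theta$ and $\tilde\theta$ have the same law given $\mathcal Y$. So it too has no gap when (4) fails.

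*Sufficiency of (4).* By Theorem 2(b), it is enough to show $\gamma_\infty>0$, which we do without using slack. Let $T,T'$ be successive values of the stationary gamma chain, and let $P$ be its kernel. Write $G$ for the $\mathrm{Gamma}(n,1)$ distribution function and $\bar G=1-G$. We first find $\Phi>0$ such that, for all $t$,
$$\operatorname{pr}(T>t\ge T')=E\{G(t\alpha)\bar G(t\alpha)\}\ge\Phi\min\{\operatorname{pr}(T\le t),\operatorname{pr}(T>t)\}.\tag{8}$$

Iterating (4) gives $j$ and $k_0\ge2$ such that $L(2^jk)\le L(k)/8$ for $k\ge k_0$. Since $(1-1/k)^k\ge1/4$, we also have
$$\pi(\alpha\le1/k)\le4L(k)\qquad(k\ge2).\tag{9}$$
For $t\ge k_0$ and $k=\lceil t\rceil$, it follows that
$$\pi\{\alpha\le1/(2^jk)\}\le L(k)/2\le E(e^{-t\alpha})/2\le\operatorname{pr}(T>t)/2.$$
Off this event, $t\alpha\ge2^{-j-1}$. The expectation in (8) is therefore at least $G(2^{-j-1})\operatorname{pr}(T>t)/2$. For $t<k_0$ it is at least $\bar G(k_0)\operatorname{pr}(T\le t)$, because $\alpha\le1$. This proves (8).

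We now apply Cheeger's argument (Lawler and Sokal, 1988) to a nondecreasing $h\in L^2$. Let $v$ be the positive or negative part of $h$ minus its median. The sets $\{v^2>z\}$ are half-lines of probability at most $1/2$. By (8) and Cauchy–Schwarz,
$$\Phi\|v\|^2\le\tfrac12E|v(T)^2-v(T')^2|\le\{2\langle v,(I-P)v\rangle\}^{1/2}\|v\|.$$
Adding the resulting bounds for the two parts gives $\langle h,(I-P)h\rangle\ge\Phi^2\operatorname{var}(h)/2$. Since $0\le P\le I$, every centred nondecreasing $h$ satisfies $\|Ph\|^2\le(1-\Phi^2/2)\|h\|^2$.

Given $T=t$, the law of $\alpha$ is its posterior law weighted by $\alpha^ne^{-t\alpha}$, which is stochastically decreasing in $t$. Thus $P$ preserves nondecreasing functions, and the last inequality can be iterated. The spectral measure of every centred nondecreasing function is therefore supported in $[0,(1-\Phi^2/2)^{1/2}]$. These functions span a dense subspace of the centred functions, so $\gamma_\infty>0$.

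*Part (b).* The two stated conditions agree because $L(k)^{1/k}\to1-\operatorname{ess\,inf}\alpha$. If $\alpha\ge\varepsilon$ almost surely, then $\mathcal Y$ is empty with probability at least $\varepsilon^n$, which gives a uniform minorization.

Suppose instead that $\operatorname{ess\,inf}\alpha=0$, and fix $\varepsilon>0$. The probability of $\{\alpha>\varepsilon\}$ in step 2 is $I_1/I_2$, where
$$I_1=\int_{\alpha>\varepsilon}\alpha^nW_\theta\,\mathrm d\pi,\qquad I_2=\int\alpha^nW_\theta\,\mathrm d\pi.$$
Under $q^{\otimes N}$, the mean of $I_1$ is at most $e^{-N\varepsilon}$, and that of $W_\theta^{-1}$ is at most $e^{N\alpha/(1-s)}$. Restrict $I_2$ to $\{\alpha\le(1-s)\varepsilon/2\}$, a set of positive probability. Jensen's inequality then bounds the mean of $1/I_2$ by $Ce^{N\varepsilon/2}$.

Since $I_1/I_2\le(I_1/I_2)^{1/2}$, Cauchy–Schwarz bounds the mean of $I_1/I_2$ by $C^{1/2}e^{-N\varepsilon/4}$. Summing over $N$ in (1), with $W_\theta\le1$, yields
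$$K(\theta,\{\alpha>\varepsilon\})\le C_\varepsilon\,\alpha(\theta)^n .$$
By induction on $m$, we get $K^m(\theta,\{\alpha>\varepsilon\})\to0$ uniformly as $\alpha(\theta)\to0$, for all $m$ and $\varepsilon$. Choose $\varepsilon$ with $\pi(\alpha>\varepsilon)\ge1/2$. The essential supremum of the total variation distance is then at least $1/2$ for every $m$. ∎

**Proof of Theorem 4.**

(a) Assume (5). We combine Le Cam's two-point bound with a discrete Hardy inequality. Enlarge $C$ so that $F(\varepsilon/C)\le F(\varepsilon)/5$ for all $\varepsilon\le1$. For $j\ge0$, let
$$S_j=\{C^{-j-1}<\alpha\le C^{-j}\},\qquad p_j=\pi(S_j),\qquad B_j=S_j\cup S_{j+1}.$$
Then $p_{j+1}\le p_j/4$, and we discard indices with $p_j=0$. Let $g_j$ be the mean of $g$ on $B_j$, and put $v_j=\int_{B_j}(g-g_j)^2\,\mathrm d\pi$.

For $\theta,\theta'\in B_j$, both $W_\theta$ and $W_{\theta'}$ are at least $\prod_i[1-\max\{a_\theta(y_i),a_{\theta'}(y_i)\}]$. By (1), the two laws of $\mathcal Y$ have common mass at least
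$$\Big\{\frac{\min(\alpha,\alpha')}{\alpha+\alpha'}\Big\}^n\ge(1+C^2)^{-n}=:\eta.$$
Let $h$ be the minimizer in (3), and put $e(\theta)=E[\{g(\theta)-h(\mathcal Y)\}^2\mid\theta]$. Then
$$e(\theta)+e(\theta')\ge\eta\{g(\theta)-g(\theta')\}^2/2.$$
Integrating over $B_j\times B_j$ gives $\int_{B_j}e\,\mathrm d\pi\ge\eta v_j/2$. Each point lies in at most two of the $B_j$, so $\mathcal E(g)\ge\eta\sum_jv_j/4$.

Since $S_j\subset B_{j-1}\cap B_j$, we have $p_j(g_j-g_{j-1})^2\le2(v_{j-1}+v_j)$. Also
$$p_j^{1/2}|g_j-g_0|\le\sum_{i=1}^j2^{i-j}p_i^{1/2}|g_i-g_{i-1}|.$$
Young's convolution inequality gives $\sum_jp_j(g_j-g_0)^2\le16\sum_jv_j$. Hence
$$\operatorname{var}(g)\le2\sum_jv_j+2\sum_jp_j(g_j-g_0)^2\le34\sum_jv_j,$$
and $\gamma\ge\eta/136$.

For the converse, let $q$ be uniform on $[0,2]$, let $\theta$ have prior $F$, and put
$$a_\theta=1_{[0,\theta]}+\theta\,1_{(1,2]}.\tag{10}$$
Then $\alpha(\theta)=\theta$, and for data in $(1,2]$ the posterior is $F$. Take $g=1\{\theta\le\varepsilon\}$, and let $h$ indicate that $\mathcal Y$ meets $[0,\varepsilon]$. If $\theta>\varepsilon$, then $h=g=0$. If $\theta\le\varepsilon/C$, then
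$$\operatorname{pr}(h=0\mid\theta)=\{2\theta/(\theta+\varepsilon)\}^n\le(2/C)^n.$$
So whenever $F(\varepsilon)\le1/2$,
$$\gamma F(\varepsilon)/2\le\mathcal E(g)\le F(\varepsilon)-F(\varepsilon/C)+(2/C)^nF(\varepsilon).$$
If $\gamma>0$, a large $C$ gives $F(\varepsilon/C)\le(1-\gamma/4)F(\varepsilon)$, and iterating gives (5).

(b) In model (10), whose bound cannot be lowered, give $\theta_k=1/k!$ prior mass $\pi_k\propto2^{-k(k+1)}$ for $k\ge2$. Condition (5) fails because $F$ is constant on $[\theta_k,k\theta_k)$. By the argument just given, $\gamma=0$.

For an integer $t$ with $k!\le t\le(k+1)!$,
$$\sum_{j>k}\pi_j\le2\pi_{k+1}=2\cdot4^{-(k+1)}\pi_k\le2\pi_k(1-\theta_k)^t.$$
The terms with $j\le k$ thus make up at least a third of $L(t)$. Doubling $t$ multiplies each of them by at most $1/e$. So (4) holds and $\gamma_\infty>0$. By Theorem 2(b), the gap with bound $cM$ is at least $(1-1/c)^n\gamma_\infty>0$. ∎

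**Proof of Theorem 5.**

Let $P_0$ be the prior law of $\xi=(\xi_j)$. Shifting $\xi$ by $z\in\ell^2$ changes $u$ by at most $\tau\|z\|$ everywhere, and $\log\sigma$ is 1-Lipschitz. So along $\ell^2$, the function $\log Z$ is $\tau$-Lipschitz and the log-likelihood is $2n\tau$-Lipschitz. Such functions have Gaussian tails and Sobolev gradients bounded by their Lipschitz constants (Bogachev, 1998). In particular, the posterior is proper. Write it as $e^VP_0$.

Gross's (1975) inequality states that $\operatorname{Ent}_{P_0}(v^2)\le2\int|\nabla v|^2\,\mathrm dP_0$. If $v$ vanishes outside a set $B$, Jensen's inequality gives
$$\operatorname{Ent}_{P_0}(v^2)\ge\log\{1/P_0(B)\}\int v^2\,\mathrm dP_0 .$$
Take $B=\{Z<\varepsilon\}$ and $v=e^{V/2}\min[1,\{\log(\varepsilon/Z)\}_+]$. Then $|\nabla v|\le(n+1)\tau e^{V/2}1_B$, so
$$\log\{1/P_0(B)\}\;\pi(Z\le\varepsilon/e)\le2(n+1)^2\tau^2\,\pi(Z\le\varepsilon).$$
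Since $P_0(B)\to0$ as $\varepsilon\to0$, condition (5) holds for $\alpha=Z/M$. It holds trivially if $P_0(B)=0$ for some $\varepsilon$. Theorem 4(a) now applies. ∎

**Proof of Theorem 6.**

Let $\Lambda=Z^{-n}\prod_i\sigma\{u(x_i)\}$ be the likelihood, up to a constant. Write $E_0$ for prior expectation and $\|w\|$ for the Hölder norm, including the supremum norm. We need two estimates.

First, $\sigma(u)\ge\sigma\{u(x_i)\}/e$ within distance $(1+A\|w\|)^{-1/\beta}$ of $x_i$. Hence
$$\Lambda\le C(1+A\|w\|)^{nd/\beta}.\tag{11}$$
By Fernique's theorem, $E_0\exp(\eta\|w\|^2)<\infty$ for small $\eta>0$. The posterior in (a) is therefore proper.

Second, fix $\delta\in(0,1/2]$, and choose $\psi$ in the reproducing kernel Hilbert space $\mathbb H$ with $\|\psi+1\|_\infty\le\delta/2$. The Cameron–Martin formula and symmetry give
$$\operatorname{pr}(\|w-b\psi\|_\infty\le\delta/2)\ge e^{-b^2\|\psi\|_{\mathbb H}^2/2}\operatorname{pr}(\|w\|_\infty\le\delta/2),$$
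and centred balls have positive probability. So for $b\ge1$, the event $\{\|w+b\|_\infty\le\delta b\}$ has prior probability at least $\exp(-C_\delta b^2)$. On this event,
$$Z\le e^{-Ab/2},\qquad \Lambda\ge e^{-2n\delta Ab}.\tag{12}$$

*Part (b), including the case $\nu<2$ of (a).* If (4) held, $L$ would decay at least polynomially. By (9), we would have $E_0(\Lambda Z^{-\zeta})<\infty$ for some $\zeta\in(0,1)$. But (12) with $\delta=\zeta/(8n)$ gives, for large $A$,
$$E_0(\Lambda Z^{-\zeta}\mid A)\ge\sup_{b\ge1}\exp(\zeta Ab/4-C_\delta b^2)=\exp\{\zeta^2A^2/(64C_\delta)\}.$$
The right side is not integrable. So (4) fails, and Theorem 3 applies.

*The case $\nu\ge2$.* We verify (5). For small $\varepsilon$, put
$$\ell=\log(1/\varepsilon),\qquad m=\ell^{2\nu/(\nu+2)}\ge\ell,\qquad \chi=\min\{1,(2-Z/\varepsilon)_+\}.$$
Let $E_\varepsilon$ denote expectation under the law proportional to $\chi\,\mathrm d\pi$. The positive constants $c$ and $C$ below do not depend on $\varepsilon$.

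Use (12) with $\delta=1/2$, $b=2\ell^{\nu/(\nu+2)}$ and $\ell^{2/(\nu+2)}\le A\le\ell^{2/(\nu+2)}+1$. There $Z\le\varepsilon$ and $\Lambda\ge e^{-4n\ell}$, so $E_0(\Lambda\chi)\ge e^{-Cm}$.

Let $\Psi=A^\nu+\|w\|^2$. By (11) and Fernique's theorem, $E_0(\Lambda e^{\eta\Psi})<\infty$ for small $\eta>0$. Thus $E_\varepsilon e^{\eta\Psi}\le e^{Cm}$. Jensen's inequality and (11) then give
$$E_\varepsilon\Psi\le Cm,\qquad E_\varepsilon\log\Lambda\le C\log m.\tag{13}$$
Since $Z\ge e^{-A\|w\|}/2$, we have $A\|w\|\ge\ell-\log4$ wherever $\chi>0$. By Hölder's inequality and (13),
$$\ell-\log4\le(E_\varepsilon A^\nu)^{1/\nu}(Cm)^{1/2},\qquad\text{so that}\qquad E_\varepsilon A^\nu\ge cm.\tag{14}$$

Write $D=A\,\partial/\partial A$. Then $D\log\sigma(u)=\{1-\sigma(u)\}u$. This exceeds $\log\sigma(u)$ by the binary entropy of $\sigma(u)$, a number in $[0,\log2]$. Using also the concavity of $z\log(1/z)$, we obtain
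$$-DZ\le Z\log(1/Z),\qquad D\log\Lambda\le\log\Lambda+n\log2.\tag{15}$$

For each $w$, the function $Ae^{-A^\nu}\Lambda\chi$ is locally Lipschitz in $A$ and vanishes at zero and infinity. Integrate its derivative over $A$ and then over $w$. This is justified by (11) and the bound $|D\log\sigma(u)|\le A\|w\|$. By (13)–(15), for small $\varepsilon$,
$$\frac{\int D\chi\,\mathrm d\pi}{\int\chi\,\mathrm d\pi}=E_\varepsilon(\nu A^\nu-1-D\log\Lambda)\ge cm .$$

On the other hand, (15) gives $D\chi\le2\ell\,1\{\varepsilon<Z<2\varepsilon\}$ almost everywhere. Since $m\ge\ell$,
$$\pi(\varepsilon<Z<2\varepsilon)\ge(c/2)\,\pi(Z\le\varepsilon).$$
Thus $\pi(Z\le2\varepsilon)\ge(1+c/2)\,\pi(Z\le\varepsilon)$ for all small $\varepsilon$. Iterating gives (5), and Theorem 4(a) completes the proof. ∎
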